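# A Short Proof That Maximum Separation Is Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction looks for linear combinations of the predictors that retain all their information about a response. For a categorical response, the main theorem of Zhang, Mai and Zou (2020) states that a reduction is sufficient exactly when it preserves a weighted sum of squared Hellinger distances between the classes. In this paper we prove that theorem by expanding one square. The square vanishes where two vectors of class densities are proportional, and Bayes' formula turns proportionality into sufficiency. Both implications follow at once, for any number of classes, any supports and any measurable reduction. The argument needs no conditional densities given the reduction, no Jensen inequality and no theorem on pairwise sufficiency. We also give a short proof that the associated estimator is consistent, under weaker tuning conditions than the original ones.

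**Keywords:** Categorical response; central subspace; data processing; Hellinger distance; sufficient dimension reduction.

## 1. Introduction

### 1.1 Sufficiency and separation

Let $\mathbf X\in\mathbb R^p$ be a predictor and $Y\in\{1,\dots,C\}$ a class label, where $C\ge2$ and $p_k=\Pr(Y=k)>0$. A reduction $\mathbf U=T(\mathbf X)$ is sufficient if $Y\perp\!\!\!\perp\mathbf X\mid\mathbf U$, that is, if

$$\Pr(Y=k\mid\mathbf X)=\Pr(Y=k\mid\mathbf U)\quad\text{almost surely},\qquad k=1,\dots,C.\tag{1.1}$$

When $\mathbf U=\mathbf B^T\mathbf X$ is sufficient, $\mathrm{span}(\mathbf B)$ is a dimension reduction subspace (DRS). A DRS contained in every other one is the central subspace (CS; Cook, 1998). Asking only that the Bayes classifier be preserved leads in the same way to the central discriminant subspace (CDS; Cook and Yin, 2001).

Zhang, Mai and Zou (2020), cited below as ZMZ, choose $\mathbf B$ to maximize a Hellinger measure $\mathcal H(\mathbf B^T\mathbf X)$ of the separation between classes. They call the result the maximum separation subspace (MASES). Their method rests on their Theorem 1, which says that $\mathcal H(\mathbf B^T\mathbf X)=\mathcal H(\mathbf X)$ is equivalent to (1.1).

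### 1.2 Our contributions and related works

Our main contribution is a two-paragraph proof of this equivalence. Its only tools are Bayes' formula and the fact that the mean of a function of $\mathbf U$ can be computed from the law of either $\mathbf X$ or $\mathbf U$. We also shorten the proof of the consistency results of ZMZ. Our Theorems 1–4 are numbered as theirs are, and none of their results is used.

The link between sufficiency and preservation of a divergence is classical. It goes back to Kullback and Leibler (1951) and Csiszár (1967), and the Hellinger case is usually associated with Le Cam (1986). See Liese and Vajda (2006) and Liese (2012) for later treatments, and Wang, Yin and Critchley (2015) for a related criterion in dimension reduction. Closest to our argument are the exact formulas for the loss of an $f$-divergence of Collet (2019) and Sayer and Williamson (2026). For two strictly positive densities, our identity (2.3) is a rearranged special case of such a formula, so the idea of an exact remainder is not ours. The simplification comes from writing the remainder in a symmetric form. That form can be verified directly, remains valid where densities vanish, and gives the equality condition for all classes together.

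Section 2 states the main theorem, and Section 3 compares its proof with earlier ones. Section 4 treats consistency, and Section 5 closes with brief remarks. Complete proofs are in the Appendix.

## 2. The Loss of Separation

### 2.1 General definition

Let $T$ be any measurable map and $\mathbf U=T(\mathbf X)$. Write $f_k$ and $g_k$ for finite-valued densities of $\mathbf X$ and $\mathbf U$ in class $k$, with respect to $\sigma$-finite measures $\mu$ and $\nu$. Such densities always exist, since $\mu$ and $\nu$ may be the marginal laws of $\mathbf X$ and $\mathbf U$. For fixed weights $w_{jk}>0$, the separations are

$$\mathcal H(\mathbf X)=\sum_{j<k}w_{jk}\Big(1-\int\sqrt{f_jf_k}\,d\mu\Big),\qquad
\mathcal H(\mathbf U)=\sum_{j<k}w_{jk}\Big(1-\int\sqrt{g_jg_k}\,d\nu\Big).\tag{2.1}$$

Each bracket is a squared Hellinger distance. It lies in $[0,1]$ and does not depend on the dominating measure.

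**Definition 1** *(ZMZ) Among the subspaces $\mathrm{span}(\mathbf B)$ at which $\mathcal H(\mathbf B^T\mathbf X)$ is largest, any one of least dimension is a MASES.*

When $g_k$ appears as a function of $\mathbf x$, it stands for $g_k(T(\mathbf x))$. With this convention, put

$$r_k=\sqrt{f_k/g_k},\qquad\text{with } r_k=0\text{ where }g_k=0.\tag{2.2}$$

### 2.2 Sufficiency under the squared Hellinger distance

**Theorem 1** *For every measurable reduction $\mathbf U=T(\mathbf X)$,*

$$\mathcal H(\mathbf X)-\mathcal H(\mathbf U)=\frac12\sum_{j<k}w_{jk}\int\sqrt{g_jg_k}\,(r_j-r_k)^2\,d\mu,\tag{2.3}$$

*and*

$$\mathcal H(\mathbf U)=\mathcal H(\mathbf X)\iff Y\perp\!\!\!\perp\mathbf X\mid\mathbf U.\tag{2.4}$$

Taking $T(\mathbf x)=\mathbf B^T\mathbf x$ gives the theorem of ZMZ for every matrix $\mathbf B$, whatever its rank. Identity (2.3) also shows that a reduction never increases separation, so monotonicity needs no proof of its own. The description of the MASES follows immediately.

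**Theorem 2** *A subspace is a MASES if and only if it is a DRS of least dimension. When the CS exists, it is the only MASES. When the CDS exists, every MASES contains it.*

### 2.3 An illustrative example

Take three classes, $\mathbf X=(X_1,X_2)^T$ and $\mathbf U=X_1$. In class $k$, let $X_1$ be uniform on $(k-1,k+1)$ and let $X_2\sim N(m_k,1)$ be independent of it. Then (2.3) reads

$$\mathcal H(\mathbf X)-\mathcal H(X_1)=\frac{w_{12}}2\big\{1-e^{-(m_1-m_2)^2/8}\big\}+\frac{w_{23}}2\big\{1-e^{-(m_2-m_3)^2/8}\big\}.$$

Thus $X_1$ is sufficient exactly when $m_1=m_2=m_3$. On $1<x_1<2$, two classes are present and the third is absent. The factor $\sqrt{g_jg_k}$ removes the absent class without any special treatment.

## 3. Connections with other proofs

### 3.1 Conditional densities

ZMZ complete $\mathbf U$ to a coordinate system $(\mathbf U,\mathbf V)$. Monotonicity, which they prove beforehand, reduces equality of the weighted sums to equality for each pair. They factor each class density into a marginal and a conditional density, and compare the laws of $\mathbf V$ given $\mathbf U=\mathbf u$. The values of $\mathbf u$ are then divided into those where at most one class is present and those where all the conditional laws agree. A region such as $1<x_1<2$ above needs a further step, because the absent class has no conditional law there. The converse is obtained by reversing the argument.

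Our proof has no complementary coordinates, conditional laws of $\mathbf V$, preliminary monotonicity result or division into cases.

### 3.2 Jensen's inequality and pairwise sufficiency

One can deduce (2.4) from the equality case of data processing for two distributions (Csiszár, 1967), followed by the theorem that pairwise sufficiency implies sufficiency in a dominated family (Halmos and Savage, 1949). The first of these results already contains the binary case of Theorem 1.

The shortest classical route we know uses the uncertainty functions of DeGroot (1962). One expresses $\mathcal H$ through the mean of $\sum_{j<k}w_{jk}\sqrt{t_jt_k/(p_jp_k)}$, where $\mathbf t$ is the vector of posterior probabilities. One then proves that this function is strictly concave on the closed simplex, although for $C\ge3$ none of its terms is. The tower property and the equality case of the multivariate conditional Jensen inequality finish the argument.

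In our proof, the work of strict concavity and of that equality case is done by the fact that $(r_j-r_k)^2=0$ only when $r_j=r_k$.

### 3.3 Bregman remainders and the exponential loss

Collet (2019) and Sayer and Williamson (2026) write the loss of an $f$-divergence between two distributions as an integral of Bregman divergences. For the Hellinger distance, the generator is $-\sqrt t$, and the Bregman divergence between $L=f_j/f_k$ and $L'=g_j/g_k$ is

$$\frac{(\sqrt L-\sqrt{L'})^2}{2\sqrt{L'}}.$$

When all densities are positive, multiplying by $f_k$ gives $\frac12\sqrt{g_jg_k}(r_j-r_k)^2$. To reach Theorem 1 this way, one must establish the general representation, handle likelihood ratios equal to $0$ or $\infty$, and pass from pairs to $C$ classes. The ratios (2.2) compare each class with itself. They are therefore finite whatever the supports are.

The expectation in our equation (A.1) is also familiar. It is a class-wise risk for the exponential loss of boosting (Friedman, Hastie and Tibshirani, 2000), whose pairwise multi-class form is studied by Tan and Zhang (2021).

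## 4. Estimation and Consistency

### 4.1 The sample criterion

As in the estimation theory of ZMZ, let $C=2$, fix a dimension $d$, and let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$. Let $\mathbb V=\{\mathbf B\in\mathbb R^{p\times d}:\mathbf B^T\mathbf B=\mathbf I_d\}$, a compact set. Write $n_k$ for the size of class $k$, $\widehat p_k=n_k/n$, and $K_h$ for the $N(0,h^2\mathbf I_d)$ density.

Let $\widehat g_{ki}(\mathbf B)$ be the average of $K_{h_n}(\mathbf B^T(\mathbf X_i-\mathbf X_j))$ over the indices $j\ne i$ with $Y_j=k$. This is the estimator analyzed in the appendix of ZMZ; their display (4.3) prints a different normalization. It is defined once both classes have two observations, which almost surely holds for all large $n$. The sample and population criteria are

$$F(\mathbf B)=\sum_{i=1}^nF_i(\mathbf B),\qquad
F_i=\frac{\sqrt{\widehat g_{1i}\,\widehat g_{2i}}}{\widehat p_1\widehat g_{1i}+\widehat p_2\widehat g_{2i}+\delta_n},\qquad
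F_{\rm pop}(\mathbf B)=\int\sqrt{g_{1,\mathbf B}\,g_{2,\mathbf B}}\,d\mathbf u,$$

where $g_{k,\mathbf B}$ is the Lebesgue density of $\mathbf B^T\mathbf X$ in class $k$. With $w_{12}=1$, we have $F_{\rm pop}(\mathbf B)=1-\mathcal H(\mathbf B^T\mathbf X)$.

### 4.2 Consistency

We use only the first of the two conditions of ZMZ.

(C1) The densities $g_{k,\mathbf B}$ are twice differentiable, and $\|\nabla^2g_{k,\mathbf B}(\mathbf u)\|_{op}\le M_1$ for a constant $M_1$ and all $k$, $\mathbf B\in\mathbb V$ and $\mathbf u\in\mathbb R^d$.

**Theorem 3** *Assume (C1), $h_n\to0$, $nh_n^{2d}\to\infty$ and $0\le\delta_n\to0$. Then $F_{\rm pop}$ is continuous on $\mathbb V$, and*

$$\sup_{\mathbf B\in\mathbb V}\big|n^{-1}F(\mathbf B)-F_{\rm pop}(\mathbf B)\big|\to0\quad\text{in probability}.$$

ZMZ assume $\delta_n\to0$ and $\max\{h_n,h_n^{-d/2}n^{-1/4}\}=o(\delta_n)$, which implies our tuning conditions. Theorem 3 also allows $\delta_n=0$, the value used in their numerical work. Their proof uses three lemmas and a four-term error decomposition, with probability bounds derived for one $\mathbf B$ at a time. Ours uses one uniform kernel bound followed by bounded convergence. It controls the supremum over $\mathbf B$, as the next result requires.

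**Theorem 4** *Under the conditions of Theorem 3, let $\widehat{\mathbf B}$ minimize $F$ on $\mathbb V$, and let $\mathcal B$ be the set of minimizers of $F_{\rm pop}$ on $\mathbb V$. Then*

$$\min_{\mathbf B\in\mathcal B}\big\|\widehat{\mathbf B}\widehat{\mathbf B}^T-\mathbf B\mathbf B^T\big\|_F\to0\quad\text{in probability}.$$

In particular, if the MASES is unique and has dimension $d$, the projection onto it is consistently estimated.

## 5. Discussion

The equivalence of maximum separation and sufficiency uses neither the linearity of the reduction nor the continuity of the predictor. It therefore applies unchanged to discrete predictors and nonlinear features. Smoothness enters only through kernel estimation. Like the original results, Theorems 3 and 4 concern two classes and give no rate of convergence.

## Appendix A. Proofs

### Proof for Theorem 1

In class $k$ we have $g_k(\mathbf U)>0$ almost surely. So $f_k$ vanishes $\mu$-almost everywhere on $\{g_k=0\}$, and $f_k=r_k^2g_k$ $\mu$-almost everywhere. Computing one expectation from the law of $\mathbf X$ and from the law of $\mathbf U$ gives

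$$\int\sqrt{g_jg_k}\;r_j^2\,d\mu=\mathrm E\left\{\sqrt{\frac{g_k(\mathbf U)}{g_j(\mathbf U)}}\;\middle|\;Y=j\right\}=\int\sqrt{g_jg_k}\,d\nu.\tag{A.1}$$

The right side is finite and symmetric in $j$ and $k$. Since $\sqrt{g_jg_k}\,r_jr_k=\sqrt{f_jf_k}$, expanding the square gives

$$\frac12\int\sqrt{g_jg_k}\,(r_j-r_k)^2\,d\mu=\int\sqrt{g_jg_k}\,d\nu-\int\sqrt{f_jf_k}\,d\mu.$$

The weighted sum of these equations is (2.3).

The weights are positive, so $\mathcal H(\mathbf U)=\mathcal H(\mathbf X)$ if and only if, $\mu$-almost everywhere,

$$0=g_jg_k(r_j^2-r_k^2)=f_jg_k-f_kg_j\qquad\text{for all }j,k.\tag{A.2}$$

These equations are automatic where every $f_k$ is zero, so it is equivalent to require them almost surely at $\mathbf X$. There they say that the vectors $(f_k(\mathbf X))_k$ and $(g_k(\mathbf U))_k$, both almost surely nonzero, are proportional. By Bayes' formula, the two sides of (1.1) are obtained from these vectors by multiplying the $k$-th entry by $p_k$ and normalizing the sum to one. Hence proportionality is equivalent to (1.1). ∎

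### Proof for Theorem 2

By (2.3), the largest value of $\mathcal H(\mathbf B^T\mathbf X)$ is $\mathcal H(\mathbf X)$, attained at $\mathbf B=\mathbf I_p$. By (2.4), the subspaces attaining it are exactly the DRSs, which proves the first claim. The CS is a DRS contained in all others, so it is the only one of least dimension. Finally, a DRS preserves the posterior probabilities, and hence the Bayes classifier under any fixed rule for ties. It therefore contains the CDS. ∎

### Proof for Theorem 3

We use three textbook facts. In the first two, $P$ is any law on $\mathbb R^p$ and $P_m$ is the empirical measure of $m$ independent draws from it.

* **(F1)** Let $\mathcal Q$ consist of the sets $\{\mathbf z:Q(\mathbf z)>0\}$, where $Q$ is a polynomial of degree at most two. Then $\mathrm E\sup_{A\in\mathcal Q}|P_m(A)-P(A)|\le c\,m^{-1/2}$, with $c$ depending only on $p$. This is the Vapnik–Chervonenkis bound for a finite-dimensional space of functions (Devroye and Lugosi, 2001, Chapters 3–4).
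* **(F2)** Almost surely, $P_m$ converges weakly to $P$ (Dudley, 2002, Theorem 11.4.1).
* **(F3)** A weakly convergent sequence of laws on $\mathbb R^p$ and its limit are the laws of random vectors $\mathbf Z_m$ and $\mathbf Z$ on some probability space, with $\mathbf Z_m\to\mathbf Z$ almost surely (Dudley, 2002, Theorem 11.7.2).

The first step follows the usual empirical-process treatment of kernel estimators (Nadaraya, 1965; Nolan and Pollard, 1987). The second follows the usual proof of the extended continuous mapping theorem.

*Step 1: the kernel estimates converge uniformly.* Put $G_k(\mathbf B,\mathbf x)=g_{k,\mathbf B}(\mathbf B^T\mathbf x)$, and let $P^{(k)}$ be the law of $\mathbf X$ in class $k$. For $\mathbf W\sim N(0,\mathbf I_d)$,

$$\int K_h\big(\mathbf B^T(\mathbf x-\mathbf z)\big)\,P^{(k)}(d\mathbf z)=\mathrm E\,g_{k,\mathbf B}(\mathbf B^T\mathbf x+h\mathbf W).\tag{A.3}$$

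By Taylor's theorem and (C1), this differs from $G_k(\mathbf B,\mathbf x)$ by at most $dM_1h^2/2$. The left side is continuous in $(\mathbf B,\mathbf x)$. Letting $h\to0$ shows that $G_k$ is continuous, as a uniform limit of continuous functions.

The integrand in (A.3) takes values in $[0,h^{-d}]$, and the set where it exceeds a level $t>0$ belongs to $\mathcal Q$. Let $P^{(k)}_n$ be the empirical measure of class $k$. Integrating over $t\in(0,h^{-d})$ shows that replacing $P^{(k)}$ by $P_n^{(k)}$ changes (A.3) by at most

$$h^{-d}\sup_{A\in\mathcal Q}\big|P^{(k)}_n(A)-P^{(k)}(A)\big|.$$

Leaving out one observation changes the resulting average by at most $h^{-d}/n_k$. Applying (F1) conditionally on the labels, and using $n_k/n\to p_k$, we obtain

$$\varepsilon_n:=\max_{k,i}\sup_{\mathbf B\in\mathbb V}\big|\widehat g_{ki}(\mathbf B)-G_k(\mathbf B,\mathbf X_i)\big|=O_P\big(h_n^2+h_n^{-d}n^{-1/2}\big)=o_P(1).$$

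*Step 2: bounded convergence.* It suffices to show that every subsequence has a further subsequence along which the supremum in the theorem tends to zero almost surely. We may therefore assume that $\varepsilon_n\to0$ almost surely. Fix a data sequence for which $\varepsilon_n\to0$, $\widehat p_k\to p_k$, the $\mathbf X_i$ are distinct, and their empirical measures converge weakly to the law of $\mathbf X$. Almost every data sequence qualifies, by the strong law, the existence of the densities $g_{k,\mathbf B}$, and (F2).

The data are now constants. By (F3), an auxiliary probability space carries indices $I_n$, uniform on $\{1,\dots,n\}$, and a vector $\mathbf Z$ with the law of $\mathbf X$, such that $\mathbf X_{I_n}\to\mathbf Z$ almost surely. On that space put

$$R(\mathbf B)=\frac{\sqrt{G_1(\mathbf B,\mathbf Z)\,G_2(\mathbf B,\mathbf Z)}}{p_1G_1(\mathbf B,\mathbf Z)+p_2G_2(\mathbf B,\mathbf Z)}.$$

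The denominator is the density of $\mathbf B^T\mathbf Z$ evaluated at $\mathbf B^T\mathbf Z$. For each $\mathbf B$ it is therefore positive almost surely, and $\mathrm E\,R(\mathbf B)=F_{\rm pop}(\mathbf B)$. Also $\mathrm E\,F_{I_n}(\mathbf B)=n^{-1}F(\mathbf B)$.

Suppose that $\mathbf B_n\to\mathbf B$ in $\mathbb V$ along some subsequence. Since $\varepsilon_n\to0$ and $G_k$ is continuous, $\widehat g_{kI_n}(\mathbf B_n)\to G_k(\mathbf B,\mathbf Z)$ almost surely. Hence both $F_{I_n}(\mathbf B_n)$ and $R(\mathbf B_n)$ tend to $R(\mathbf B)$ almost surely. By the arithmetic–geometric mean inequality, they are bounded by $(4\widehat p_1\widehat p_2)^{-1/2}$ and $(4p_1p_2)^{-1/2}$ respectively. Bounded convergence gives

$$n^{-1}F(\mathbf B_n)\to F_{\rm pop}(\mathbf B),\qquad F_{\rm pop}(\mathbf B_n)\to F_{\rm pop}(\mathbf B).\tag{A.4}$$

The second limit shows that $F_{\rm pop}$ is continuous. If uniform convergence failed, there would be matrices $\mathbf B_n$ with $|n^{-1}F(\mathbf B_n)-F_{\rm pop}(\mathbf B_n)|$ bounded away from zero along a subsequence. By compactness of $\mathbb V$ we could take them to converge, contradicting (A.4). ∎

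### Proof for Theorem 4

Since $\widehat{\mathbf B}$ minimizes $F$, Theorem 3 gives

$$F_{\rm pop}(\widehat{\mathbf B})-\min_{\mathbb V}F_{\rm pop}\le2\sup_{\mathbb V}\big|n^{-1}F-F_{\rm pop}\big|=o_P(1).$$

Fix $\epsilon>0$. The set of $\mathbf A\in\mathbb V$ with $\min_{\mathbf B\in\mathcal B}\|\mathbf A\mathbf A^T-\mathbf B\mathbf B^T\|_F\ge\epsilon$ is compact and disjoint from $\mathcal B$. On this set, the continuous function $F_{\rm pop}$ exceeds its minimum over $\mathbb V$ by at least some positive constant. The probability that $\widehat{\mathbf B}$ lies in the set therefore tends to zero. ∎
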